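\documentclass[11pt]{article}
\usepackage[scale=.72,centering]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\title{Coherence and domination under several proper scoring rules,\\ continuous or not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\Pen}{\mathsf P}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\labelenumi}{(\alph{enumi})}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem*{thmA}{Theorem A}
\newtheorem{defn}{Definition}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Predd et al.\ proved that, under one continuous proper scoring rule, every
incoherent forecast is dominated by a coherent forecast. We extend their
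theorem to finite sets of rules, with one coherent forecast dominating under
all the rules at once. The conditions we give are explicit and depend on the
logical form of the events. They are also necessary, apart from one class of
event lists scored by asymmetric rules, where we show that necessity fails.
No continuity is presupposed. As a consequence we identify all the scoring
functions for which the original theorem is true.
\end{abstract}

\section{Introduction}

Suppose that probability estimates for finitely many events are scored by a
continuous proper rule and the scores are added. \citet{Predd} showed that
estimates which violate the probability calculus can then be replaced by
estimates which obey it and which do better whatever happens. Two questions
remain.
\begin{itemize}
\item The replacement is tailored to the rule. If several rules are in use,
can one replacement satisfy them all?
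\item The rule is assumed to be proper and continuous. How much of this is
needed?
\end{itemize}

\noindent
Theorem~\ref{main} addresses both. It divides lists of events into three
kinds, and says for each kind which sets of rules admit a common replacement.
For two of the kinds, rules as different as the quadratic and the logarithmic
can be served together. For the third, the rules must agree up to scale and
additive constants. We describe these ideas informally in
Section~\ref{intuitive} and exactly in Section~\ref{frame}. The proof rests on
three propositions, stated in Section~\ref{three}. The last section treats
infinite sets of rules and the one case that our classification leaves open.

\section{Intuitive account of concepts}\label{intuitive}

Let $E\subseteq F$, and suppose you announce $.8$ for $E$ and $.4$ for $F$.
Your forecast is \textbf{incoherent}, since no probability measure has these
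values. One judge charges you the squared error of each estimate. Another
charges minus the logarithm of the probability that each estimate gave to what
occurred. Table~\ref{tab} shows that both judges would have charged less, in
every case, had you announced $.6$ for each event. When every incoherent
forecast has a coherent replacement of this sort, we call the rules
\textbf{unanimous}.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{Quadratic} & \multicolumn{2}{c}{Logarithmic}\\
 & $(.8,.4)$ & $(.6,.6)$ & $(.8,.4)$ & $(.6,.6)$\\\hline
both events occur & $.40$ & $.32$ & $1.14$ & $1.02$\\
only $F$ occurs & $1.00$ & $.52$ & $2.53$ & $1.43$\\
neither occurs & $.80$ & $.72$ & $2.12$ & $1.83$
\end{tabular}
\caption{One replacement that satisfies two rules}\label{tab}
\end{table}

Unanimity depends on the events. These two rules are unanimous whenever
coherence can be checked two events at a time, but not on three events that
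partition the sample space. It also depends on the rules. A proper rule is
described by a \textbf{weight} on $(0,1)$, which records how much accuracy
matters near each probability. For the pair $E\subseteq F$, the ratio of the
two weights must vary more slowly than the odds $t/(1-t)$. The logarithmic and
spherical rules narrowly fail this test, although each passes it together with
the quadratic rule.

The link between coherence and domination goes back to \citet{deF} for the
quadratic rule, and was developed by \citet{Savage}, \citet{Lindley} and
\citet{Predd}. The last paper asks whether continuity can be dropped.
\citet{SSK09} proved domination theorems for discontinuous rules in which the
rival need not be a coherent, non-randomized forecast, and showed by example
that a coherent rival may not exist. So the answer is negative in general. We
show that it is negative for \emph{every} rule with a jump in $(0,1)$, on
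\emph{every} list of events outside an explicit class. Additivity of the
penalty was removed by \citet{Pettigrew22}, \citet{Nielsen} and
\citet{Pruss21}. \citet{Pruss23} found a necessary and sufficient condition on
the scores of coherent forecasts for domination to hold under all
quasi-strictly proper extensions to incoherent forecasts. That condition does
not decide the matter for the single, additive extension considered here.
Infinite lists of events, which we do not treat, are studied by \citet{SSK14}
and \citet{Kelley}.

In all these theorems the rival is chosen after the penalty has been fixed.
That different rules may have no dominating forecast in common was observed by
Bronfman in unpublished work; see \citet{Joyce} and
\citet[Ch.~5]{Pettigrew16}. \citet{Mohri} prove related impossibility and
rigidity results for improvement under families of Bregman divergences. We know
of no earlier determination of which rules are unanimous on which events.

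\section{Framework and Main Result}\label{frame}

Fix a list $\cE=(E_1,\dots,E_n)$ of subsets of a sample space $\Omega$. Except
in Corollary~\ref{converse}, we assume that no $E_i$ is $\emptyset$ or
$\Omega$; the proof of that corollary shows how to restore such events. Each
point of $\Omega$ gives a vector of truth values for $\cE$, called a
\textbf{state}. Let $V\subseteq\{0,1\}^n$ be the set of states. A
\textbf{forecast} is a point $f\in[0,1]^n$. It is \textbf{coherent} if some
probability measure gives each $E_i$ the value $f_i$. The coherent forecasts
form the polytope $K=\conv(V)$ (\citealp{deF}; \citealp[Proposition~1]{Predd}).

\begin{defn}
For $s:\{0,1\}\times[0,1]\to[0,\infty]$ and $p\in[0,1]$, write
$s(p,x)=p\,s(1,x)+(1-p)\,s(0,x)$, with $0\cdot\infty=0$. We call $s$ a
\textbf{proper rule} if $s(p,p)<s(p,x)$ whenever $x\ne p$. The
\textbf{reflection} of $s$ is $\bar s(b,x)=s(1-b,1-x)$, and $s$ is
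\textbf{symmetric} if $\bar s=s$.
\end{defn}

\noindent
Thus ``proper'' means strictly proper, and continuity is not included. Scoring
the estimate $x$ for an event by $s$ is the same as scoring $1-x$ for its
complement by $\bar s$.

\begin{defn}
The \textbf{penalty} is $\Pen_s(y,f)=\sum_i s(y_i,f_i)$, for $y,f\in[0,1]^n$.
A forecast $g$ \textbf{weakly dominates} $f$ under $s$ if
$\Pen_s(v,g)\le\Pen_s(v,f)$ for all $v\in V$. It \textbf{strongly dominates}
$f$ if all these inequalities are strict.
\end{defn}

\noindent
By averaging over states, domination implies $\Pen_s(y,g)\le\Pen_s(y,f)$ for
all $y\in K$. Here is the theorem to be extended.

\begin{thmA}[\citealp{Predd}]
Let $s$ be a proper rule such that $s(0,\cdot)$ and $s(1,\cdot)$ are continuous
maps from $[0,1]$ to $[0,\infty]$. Then (i) no coherent forecast is weakly
dominated by a different forecast, and (ii) every incoherent forecast is
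strongly dominated by a coherent one.
\end{thmA}

\begin{defn}
A set $\cS$ of proper rules is \textbf{unanimous on $\cE$} if for every
incoherent $f$ there is one coherent $g$ that strongly dominates $f$ under
every $s\in\cS$.
\end{defn}

Next we sort the lists of events. For $i\ne j$, a coherent forecast $x$
satisfies
\begin{align}
x_i&\le x_j &&\text{if } E_i\subseteq E_j,\label{incl}\\
x_i+x_j&\le1 &&\text{if } E_i\cap E_j=\emptyset,\label{disj}\\
x_i+x_j&\ge1 &&\text{if } E_i\cup E_j=\Omega.\label{exh}
\end{align}

\begin{defn}
The list $\cE$ is \textbf{pairwise} if every forecast satisfying
\eqref{incl}--\eqref{exh} is coherent. It is \textbf{implicational} if
\eqref{incl} alone suffices. It is \textbf{exceptional} if \eqref{disj} and
\eqref{exh} alone suffice and $K$ has nonempty interior.
\end{defn}

\noindent
Nested events form an implicational list. An event and its complement form a
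pairwise list that is not implicational. A partition into three or more cells
is not pairwise. Two disjoint events that do not exhaust $\Omega$ form an
exceptional list, but a list that contains a complementary pair is never
exceptional.

For a proper rule, $\psi_s(x)=s(0,x)-s(1,x)$ is strictly increasing on $(0,1)$
(Proposition~\ref{basic}). The \textbf{weight} of $s$ is the measure
$\lambda_s=d\psi_s$ on $(0,1)$. Note that $\lambda_{\bar s}$ is the image of
$\lambda_s$ under $t\mapsto1-t$.

\begin{defn}
A proper rule $s$ is \textbf{regular for $\cE$} if $s(0,\cdot)$ and
$s(1,\cdot)$ are continuous on $(0,1)$ and, for each $b\in\{0,1\}$, either
$s(b,\cdot)$ is continuous at $b$, or $V$ contains every vector of $\{0,1\}^n$
that has a coordinate equal to $b$.
\end{defn}

\begin{defn}
Let $r,s$ be proper rules that are continuous on $(0,1)$. They are
\textbf{compatible} if $\lambda_r=\rho\lambda_s$ for a function
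$\rho:(0,1)\to(0,\infty)$ with
\begin{equation}\label{lip}
|\ln\rho(y)-\ln\rho(x)|<\ln\frac y{1-y}-\ln\frac x{1-x}
\qquad(0<x<y<1).
\end{equation}
They are \textbf{symmetrically compatible} if also $\rho(t)=\rho(1-t)$ for all
$t$, and \textbf{equivalent} if $\rho$ is constant.
\end{defn}

\noindent
Condition \eqref{lip} says that $(1-t)\rho(t)/t$ and $(1-t)/(t\rho(t))$ are
both strictly decreasing. It is close in form to the criterion of \citet{RW}
for a smooth proper loss to be convex after a given reparametrization.

\begin{thm}\label{main}
Let $\cS$ be a finite nonempty set of proper rules, and let $V\ne\{0,1\}^n$
(otherwise all forecasts are coherent). Consider the following condition.
\begin{quote}
$(*)$ Every rule in $\cS$ is regular for $\cE$, and any two rules in $\cS$ are
\begin{itemize}
\item compatible, if $\cE$ is implicational;
\item symmetrically compatible, if $\cE$ is pairwise but not implicational;
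\item equivalent, if $\cE$ is not pairwise.
\end{itemize}
\end{quote}
\begin{enumerate}
\item Under no rule in $\cS$ is a coherent forecast weakly dominated by a
different forecast.
\item If $(*)$ holds, then $\cS$ is unanimous on $\cE$.
\item If $\cS$ is unanimous on $\cE$, then $(*)$ holds, provided that $\cE$ is
not exceptional or that all rules in $\cS$ are symmetric.
\end{enumerate}
\end{thm}

\noindent
Part (a) is standard. For one continuous rule $(*)$ is automatic, so (a) and
(b) reduce to Theorem~A. The proviso in (c) cannot be omitted
(Section~\ref{exception}). We draw two corollaries. The first gives the exact
scope of Theorem~A.

\begin{cor}\label{converse}
Let $s:\{0,1\}\times[0,1]\to[0,\infty]$ be any function. Conclusions (i) and
(ii) of Theorem~A hold for all finite lists of events, in all sample spaces, if
and only if $s$ is proper, $s(0,\cdot)$ is continuous on $[0,1)$, and
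$s(1,\cdot)$ is continuous on $(0,1]$.
\end{cor}

\begin{proof}
Assume (i) and (ii). Every nonempty subset of $\{0,1\}^N$ is the set of states
of some list. Let $V$ consist of the vectors with exactly $k$ ones. The
constant forecast $k/N$ is coherent, and the constant forecast $x$ has penalty
$Ns(k/N,x)$ in every state. By (i), $s(q,q)<s(q,x)$ for rational $q$ and
$x\ne q$.

Let $p$ be irrational. If $s(p,x)<s(p,p)$, then $s(q,x)<s(q,p)$ for all $q$
near $p$. Take $k/N<p<(k+1)/N$ with $N$ large, and let $V$ consist of the
vectors with $k$ or $k+1$ ones. The constant forecast $p$ is coherent and is
dominated by the constant forecast $x$, contrary to (i). So $p$ minimizes
$s(p,\cdot)$, and $s(p,p)\le s(p,1/2)<\infty$. Suppose $x\ne p$ is another
minimizer, and take a rational $q$ strictly between $p$ and $x$. The affine
function $t\mapsto s(t,x)-s(t,q)$ is nonpositive at $p$ and at $x$, hence at
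$q$, a contradiction. Thus $s$ is proper. The continuity follows from
Theorem~\ref{main}(c), applied to an event and its complement.

Conversely, such an $s$ is regular for every list, so Theorem~\ref{main}
applies, and its part (a) is proved without any assumption on the events. To
get (ii) when $\emptyset$ or $\Omega$ is listed, replace the estimates for
these events by their truth values. If the remaining estimates are incoherent,
apply Theorem~\ref{main}(b) to them. If they are coherent, the first
replacement has given a strict gain, and we move them slightly toward the
barycenter of their states. This makes all penalties finite at an arbitrarily
small cost, since by Proposition~\ref{basic}(a) a jump of $s(1-b,\cdot)$ at $b$
only helps.
\end{proof}

\begin{cor}\label{classical}
Let $V\ne\{0,1\}^n$. The quadratic and logarithmic rules are unanimous on $\cE$
if and only if $\cE$ is pairwise. The same holds for the quadratic and
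spherical rules. The logarithmic and spherical rules are never unanimous on
$\cE$.
\end{cor}

\begin{proof}
These are the symmetric rules with $s(1,x)$ equal to $(1-x)^2$, $-\ln x$ and
$1-x/\sqrt{x^2+(1-x)^2}$. Their weights have densities $2$, $1/(t(1-t))$ and
$(t^2+(1-t)^2)^{-3/2}$. With $u=2t-1$, the logarithms of these densities have
derivatives
\[
0,\qquad u,\qquad -\frac{3u(1-u^2)}{2(1+u^2)}
\]
with respect to $\ln(t/(1-t))$. The second and third are less than $1$ in
absolute value, but their difference exceeds $1$ at $u=4/5$. No two of the
rules are equivalent. Now apply Theorem~\ref{main}.
\end{proof}

\section{Three Propositions}\label{three}

The first proposition collects known properties of proper rules
\citep{Savage,Schervish}. We write $\psi(x+)$ and $\psi(x-)$ for one-sided
limits.

\begin{prop}\label{basic}
Let $s$ be a proper rule and $\psi=\psi_s$.
\begin{enumerate}
\item For $b\in\{0,1\}$, $s(b,x)$ is finite unless $x=1-b$. Each $s(p,\cdot)$
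is strictly decreasing on $[0,p]$ and strictly increasing on $[p,1]$.
\item $\psi$ is strictly increasing, and for $0<x<y<1$ there is
$\tau\in(x,y)$ with
\[
s(p,y)-s(p,x)=(\tau-p)(\psi(y)-\psi(x))\quad\text{for all }p.
\]
Hence $s$ is continuous on $(0,1)$ if and only if $\psi$ is, and in that case
$s(p,y)-s(p,x)=\int_x^y(t-p)\,\lambda_s(dt)$.
\item For distinct $x,y\in(0,1)$ we have
$s(x,y)-s(x,x)\le|y-x|\,|\psi(y)-\psi(x\pm)|$, where $\pm$ is the sign of $y-x$.
\item If $s(b,\cdot)$ is discontinuous at $b\in\{0,1\}$, then $s(1-b,b)=\infty$.
\end{enumerate}
\end{prop}

The second proposition explains condition \eqref{lip}. Suppose that two proper
rules $s_1,s_2$ are attached to each $s$ in the finite set $\cS$. Say that $z$
\textbf{pools} $(x,y)$ if
\[
s_1(b,z)+s_2(b,z)<s_1(b,x)+s_2(b,y)\qquad(b\in\{0,1\},\ s\in\cS).
\]
For a single rule, pooling of this kind is studied by \citet{Chun} and
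\citet{NR}. Part (c) below is a variant of the classical comparison theorem for
quasi-arithmetic means \citep[Ch.~III]{HLP}.

\begin{prop}\label{pool}
Let (C) be the statement that for all $r,s\in\cS$ there is one function $\rho$,
satisfying \eqref{lip}, such that $\lambda_{r_l}=\rho\lambda_{s_l}$ for
$l=1,2$.
\begin{enumerate}
\item If all $s_l$ are continuous on $[0,1]$ and (C) holds, then every pair of
distinct points of $[0,1]$ is pooled by a point strictly between them.
\item If all $s_l$ are continuous on $(0,1)$ and every ordered pair of distinct
points of $(0,1)$ is pooled by some point, then (C) holds.
\item Suppose that for all $0<x<y<1$ there are $z_1,z_2\in[0,1]$ with
\begin{equation}\label{twoz}
s(b,z_1)+s(b,z_2)<s(b,x)+s(b,y)\qquad(b\in\{0,1\},\ s\in\cS).
\end{equation}
Then the rules in $\cS$ are continuous on $(0,1)$, and any two are compatible.
\end{enumerate}
\end{prop}

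The third proposition locates the rivals of a nearly coherent forecast. Here
each event may have its own proper rule $s_i$. We write
$\Pen(y,f)=\sum_is_i(y_i,f_i)$, $\psi_i=\psi_{s_i}$, and
$\psi(f)=(\psi_i(f_i))_{i\le n}$. Relative interior is denoted by $\ri$, and
\[
L=\{a\in\mathbb R^n: a\cdot y\text{ is constant for }y\in K\}.
\]

\begin{prop}\label{local}
Let $x\in K\cap(0,1)^n$. Let $f$ run through a sequence of forecasts converging
to $x$, and for each $f$ let $g$ strongly dominate $f$. Then $g\to x$. Put
$\Delta=\psi(f)-\psi(g)$ and $D=\Pen(x,f)-\Pen(x,x)$.
\begin{enumerate}
\item If $K$ has nonempty interior and $x$ is in the relative interior of a
facet with outer unit normal $a$, then $\Delta/|\Delta|\to a$.
\item If $x\in\ri K$, then $\dist(\Delta,L)=O(D)$. Suppose also that each $g$
is coherent, and that $\xi$, which may depend on $f$, satisfies
$\psi(f)-\xi\in L$ and $\psi_j(x_j-)\le\xi_j\le\psi_j(x_j+)$ for all $j$. Then
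$\psi_j(g_j)-\xi_j=O(D)$ whenever $g_j\ne x_j$.
\end{enumerate}
\end{prop}

We also use Lebesgue's differentiation theorem, in the following form. Let
$\mu,\nu$ be atomless, locally finite measures on $(0,1)$ with full support.
Let $T$ be the set of $x$ such that $\nu(I)/\mu(I)$ converges in $[0,\infty]$
as $I$ shrinks to $x$ through intervals with $x$ as an endpoint. Call the limit
the \textbf{derivative} of $\nu$ with respect to $\mu$. Then the complement of
$T$ is $(\mu+\nu)$-null, so $T$ is dense. The derivative is finite
$\mu$-a.e.\ and positive $\nu$-a.e. If it is finite throughout $T$, it is a
density of $\nu$ with respect to $\mu$.

\section{Proof of Theorem \ref{main}}

If $f\in K$ is weakly dominated by $g$ under $s$, then
$\Pen_s(f,g)\le\Pen_s(f,f)$, and propriety gives $g=f$. This proves (a).

For a proper rule $s$ that is continuous on $(0,1)$, let $s^\circ$ be the
continuous extension to $[0,1]$ of its restriction to $(0,1)$. By
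Proposition~\ref{basic}(a), $s^\circ$ exists and is proper, and
\begin{equation}\label{ends}
s^\circ(1-b,b)\le s(1-b,b),\qquad s^\circ(b,b)\ge s(b,b)\qquad(b\in\{0,1\}).
\end{equation}

\subsection*{Sufficiency}

Assume $(*)$, and let $f$ be incoherent. If $f_i=b\in\{0,1\}$, then $V$ omits
some vector with $i$th coordinate $b$, so $s^\circ(b,b)=s(b,b)$ by regularity.
Thus $\Pen_{s^\circ}(v,f)\le\Pen_s(v,f)$ for all $s$ and $v$. Suppose a
coherent $g$ strongly dominates $f$ under every $s^\circ$. It still does so
after a small move toward the barycenter of $V$. It then lies in $(0,1)^n$,
where $s=s^\circ$, so it strongly dominates $f$ under every $s$. We may
therefore assume that all the rules are continuous on $[0,1]$.

If $\cE$ is not pairwise, the rules are equivalent. By
Proposition~\ref{basic}(b), any two satisfy $r(b,\cdot)=c\,s(b,\cdot)+c_b$ with
$c>0$. They define the same domination relation, and Theorem~A applies.

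Let $\cE$ be pairwise. An incoherent forecast violates one of
\eqref{incl}--\eqref{exh}, and it violates \eqref{incl} if $\cE$ is
implicational. In cases \eqref{disj} and \eqref{exh}, regard one of the two
estimates as an estimate for the complementary event, scored by $\bar s$. In
every case we then have events $A\subseteq B$, with the estimate for $A$
exceeding that for $B$, scored by rules $s_1,s_2\in\{s,\bar s\}$. Condition
$(*)$ gives (C). Replace both estimates by the number $z$ of
Proposition~\ref{pool}(a). The sum of the two scores falls strictly when $A$
and $B$ have the same truth value. When $A$ is false and $B$ is true, both
scores fall, because $z$ lies between the old estimates. Call this a
\emph{pooling step}.

Apply a pooling step to $f$, and then move the other coordinates slightly
toward $1/2$. The resulting forecast $h$ lies in $(0,1)^n$, so its penalties
are finite. If the move is small, $h$ strongly dominates $f$ under every rule.
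The forecasts that weakly dominate $h$ under every rule form a nonempty compact
set. Let $g$ minimize $\sum_{s\in\cS}\sum_{v\in V}\Pen_s(v,g)$ on this set. If
$g$ were incoherent, a pooling step would strictly lower all its penalties. So
$g$ is coherent, and (b) is proved.

\subsection*{Necessity}

We begin with four observations about $K$.

\emph{Ties.} Let $F$ be a face of $K$ on which no coordinate is constant; $K$
itself is one. On $\ri F$ each coordinate takes exactly the values in $(0,1)$.
The projection of $F$ to two coordinates $i,j$ has its vertices in $\{0,1\}^2$.
If it is a segment, then $x_j=x_i$ throughout $F$ or $x_j=1-x_i$ throughout
$F$, and we call $i$ and $j$ \textbf{tied} on $F$. Otherwise $\ri F$ projects
onto an open set $U\subseteq(0,1)^2$, and the following holds.
\begin{quote}
$(\dagger)$ If $\rho_i,\rho_j$ are functions on dense sets
$T_i,T_j\subseteq(0,1)$, and $\rho_i(t)=\rho_j(u)$ for all
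$(t,u)\in U\cap(T_i\times T_j)$, then $\rho_i$ is constant.
\end{quote}
Indeed, small rectangles in $U$ show that every point of $(0,1)$ has a
neighborhood on whose intersection with $T_i$ the function $\rho_i$ is
constant, and $(0,1)$ is connected.

\emph{Circuits.} A \textbf{circuit} is a nonzero $a\in L$ with minimal support.
Any vector of $L$ supported in $\supp a$ is a multiple of $a$. The coordinates
in a proper subset of $\supp a$ satisfy no affine relation on $K$, so $\ri K$
projects onto an open set in these coordinates. Always $|\supp a|\ge2$, and if
equality holds the two indices are tied on $K$.

\emph{Facets.} Suppose $L=\{0\}$, so that $K$ has nonempty interior, and let a
facet have normal $a$. If $|\supp a|=1$, the facet lies in the boundary of the
cube. Otherwise no coordinate is constant on it. If $|\supp a|=2$, these two
indices form its only tied pair, and its inequality is one of
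\eqref{incl}--\eqref{exh}. If $|\supp a|\ge3$, no pair is tied on it, and we
call the facet \textbf{wide}.

\emph{Merging.} Indices tied on $K$ belong to equal or complementary events.
Keep one event from each class of tied indices, and let $K'$ be the polytope of
the shorter list. Score a retained event by $ms+m'\bar s$, where $m\ge1$ and
$m'\ge0$ count the events of $\cE$ equal and complementary to it. Forecasts for
the shorter list correspond to forecasts for $\cE$ that respect the ties. The
correspondence preserves penalties and coherence, and every coherent forecast
respects the ties. So unanimity passes to the shorter list with these rules.
Either $K'$ has nonempty interior, or there is a circuit supported on retained
indices, and its support has at least three elements.

Now assume that $\cS$ is unanimous on $\cE$. For an incoherent $f$, the letter
$g$ will denote a coherent forecast that strongly dominates $f$ under all rules
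of $\cS$.

\medskip
\noindent\textbf{Step 1. If $L\ne\{0\}$, or if $L=\{0\}$ and $K$ has a wide
facet, then every $s\in\cS$ is continuous on $(0,1)$.}

Suppose that $\psi=\psi_s$ has a jump.

First let $L\ne\{0\}$, and fix a circuit $a$ with support $J$. Choose
$x\in\ri K$ so that $A=\{j\in J:\psi\text{ jumps at }x_j\}$ has as many
elements as possible. Then $A\neq\emptyset$. If $|A|\ge|J|-1$, let $B$ be a
subset of $A$ with $|J|-1$ elements. Otherwise let $B=A$. In this second case
$\psi$ is continuous on a neighborhood of $x_j$ for each $j\in J\setminus B$.
This follows from the maximality of $A$, since $A\cup\{j\}$ is a proper subset
of $J$, so that $x_j$ can be varied within $\ri K$ while the coordinates in $A$
stay fixed. In both cases $\emptyset\ne B\subsetneq J$.

For $j\in J$, let $\zeta_j=\psi(x_j\pm)$, with the sign of $a_j$. There are
sequences $\epsilon\downarrow0$ and $f\to x$ such that $f_j=x_j$ for
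$j\notin J$, $a_j(f_j-x_j)>0$ for $j\in J$, and
\[
\psi(f_j)=\zeta_j+\epsilon a_j\quad(j\in J\setminus B),\qquad
\psi(f_j)=\zeta_j+o(\epsilon)\quad(j\in B).
\]
If $J\setminus B$ is a single index, choose $f_j$ first and let the first
equation define $\epsilon$. Otherwise solve the first equations by continuity.
Then take the $f_j$ with $j\in B$ close enough to $x_j$.

Since $a\cdot(f-x)>0$, the forecast $f$ is incoherent. By
Proposition~\ref{basic}(c), $D=o(\epsilon)$. Put $\xi=\psi(f)-\epsilon a$. For
$j\notin B$, $\xi_j$ is the constant $\zeta_j$ or $\psi(x_j)$. For $j\in B$ and
small $\epsilon$, $\xi_j=\zeta_j-\epsilon a_j+o(\epsilon)$ lies in
$[\psi(x_j-),\psi(x_j+)]$, at distance at least $|a_j|\epsilon/2$ from both
ends. Proposition~\ref{local}(b) therefore forces $g_j=x_j$ for $j\in B$. Pass
to a subsequence on which $\{j:g_j=x_j\}$ is fixed. The same proposition gives
\[
\psi(g)-\xi=\eta+\epsilon a_B+o(\epsilon),
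\]
where $\eta$ is a constant vector, and $a_B$ agrees with $a$ on $B$ and
vanishes elsewhere. The distance of this vector from $L$ is
$\dist(\Delta,L)=o(\epsilon)$. Hence $\eta\in L$, and then $a_B\in L$. This
contradicts the minimality of $J$.

Next let $L=\{0\}$, and let $F$ be a wide facet with outer unit normal $a$.
Number the events so that $a_1,a_2\ne0$. We take $a_1>0$; the case $a_1<0$ is
its mirror image. As $\psi$ has only countably many jumps, there is
$x\in\ri F$ such that $\psi$ jumps at $x_1$ and is continuous at $x_2$. For
$\delta\downarrow0$ put $f_j=x_j+\delta a_j$ for $j\ne1$, and let
\[
\epsilon=\min\{|\psi(f_j)-\psi(x_j)|:j\in\supp a,\ j\ne1\}>0.
\]
Choose $f_1\in(x_1,x_1+\delta)$ with $\psi(f_1)-\psi(x_1+)\le\delta\epsilon$.
Then $f$ is incoherent. Since $g\to x$, we have $\Delta_2\to0$, and so
$\Delta\to0$ by Proposition~\ref{local}(a). Thus $\psi(g_1)\to\psi(x_1+)$. But
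$\psi$ omits an open interval of values ending at $\psi(x_1+)$, so eventually
$\psi(g_1)\ge\psi(x_1+)$. This gives $g_1\ge x_1$ and
$\Delta_1\le\delta\epsilon$. By Proposition~\ref{local}(a) again, eventually
$|\Delta|<\epsilon$. For the other $j\in\supp a$, then, $g_j$ lies strictly on
the same side of $x_j$ as $f_j$. So $a\cdot g>a\cdot x$, and $g$ is not
coherent, a contradiction.

\medskip
\noindent\textbf{Step 2. If $\cE$ is pairwise and not exceptional, the rules
are continuous on $(0,1)$ and compatible. They are symmetrically compatible if
$\cE$ is not implicational.}

Let $F$ be a face on which no coordinate is constant. Let $C$ consist of an
index $i$ and the indices tied to it on $F$. We claim that $F$ contains two
states $u,v$ that differ exactly on $C$. No coordinate outside $C$ is constant
on $F\cap\{x_i=1/2\}$, so this set has a point at which none of them equals
$1/2$. Round these coordinates to the nearer of $0$ and $1$. The rounding map,
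with $1/2$ left fixed, is nondecreasing and commutes with $t\mapsto1-t$. It
therefore preserves \eqref{incl}--\eqref{exh} and the constraints of the cube,
and also equality in any of them. So the rounded point lies in $F$. It is an
average of states in $F$ that agree with it outside $C$, and both values of the
$i$th coordinate occur among them. This proves the claim.

If an incoherent $f$ agrees with $u$ and $v$ outside $C$, then $g$ cannot
improve on $f$ outside $C$ in these two states. So $g$ has a strictly smaller
total score on $C$ in both states, under every rule.

Suppose $L=\{0\}$. Since $\cE$ is not exceptional, some facet $F$ comes from an
inequality $x_i\le x_j$, and $C=\{i,j\}$. Given $0<x<y<1$, take $f_i=y$ and
$f_j=x$. We obtain \eqref{twoz}, and Proposition~\ref{pool}(c) gives continuity
and compatibility.

Suppose $L\ne\{0\}$. Step 1 gives continuity. The affine hull of $K$ is defined
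by those constraints among \eqref{incl}--\eqref{exh} that are equalities
throughout $K$, that is, by ties. So we can take $F=K$ and $|C|\ge2$. For
$j\in C$, let $s^j=s$ if $E_j=E_i$, and $s^j=\bar s$ otherwise. Fix $k\in C$,
and put $s_1=s^k$ and $s_2=\sum_{j\in C\setminus\{k\}}s^j$. Given distinct
$x,y\in(0,1)$, let coordinate $k$ of $f$ express probability $x$ for $E_i$, and
let the other coordinates in $C$ express probability $y$. The coherent forecast
$g$ expresses a single probability $z$, which pools $(x,y)$. By
Proposition~\ref{pool}(b), $\lambda_{r^k}=\rho\lambda_{s^k}$ with $\rho$
satisfying \eqref{lip}. This $\rho$ does not depend on $k$, because it is also
the continuous density of $\sum_{j\in C}\lambda_{r^j}$ with respect to
$\sum_{j\in C}\lambda_{s^j}$. Taking $k=i$ gives compatibility. If $\cE$
contains a complementary pair, choose $C$ to contain it. Then also
$\lambda_{\bar r}=\rho\lambda_{\bar s}$, so $\rho(t)=\rho(1-t)$.

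It remains to prove symmetry when $\cE$ is not implicational and contains no
complementary pair. Merge equal events. As the affine hull of $K$ is defined by
ties, $K'$ has nonempty interior, and its facets come from the cube and from
\eqref{incl}--\eqref{exh}. Since $\cE$ is not implicational, one of them lies
in a hyperplane $x_i+x_j=1$. Given $t\in(0,1)$, take $x$ in its relative
interior with $x_i=t$, and let $f\to x$ through incoherent forecasts. Write
$\Delta^r$ and $\Delta^s$ for the vectors of Proposition~\ref{local} under the
two merged rules. Then $\Delta^r_i/\Delta^r_j\to1$ and
$\Delta^s_i/\Delta^s_j\to1$. By continuity of $\rho$,
$\Delta_i^r/\Delta_i^s\to\rho(t)$ and $\Delta_j^r/\Delta_j^s\to\rho(1-t)$.
Hence $\rho(t)=\rho(1-t)$.

\medskip
\noindent\textbf{Step 3. If $\cE$ is not pairwise, the rules are continuous on
$(0,1)$ and equivalent.}

Step 1 applies and gives continuity. Fix $r,s\in\cS$, and let $\sigma=r+s$.
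This is a proper rule, and $g$ strongly dominates $f$ under $\sigma$ too. Let
$\rho:T\to[0,1]$ be the derivative of $\lambda_r$ with respect to
$\lambda_\sigma=\lambda_r+\lambda_s$. It suffices to show that $\rho$ is
constant $\lambda_\sigma$-a.e. We first prove that for a circuit $a$ and
$x\in\ri K$,
\begin{equation}\label{circ}
\rho(x_i)=\rho(x_j)\qquad\text{if }i,j\in\supp a\text{ and }x_i,x_j\in T.
\end{equation}
Define $f$ by $\psi_\sigma(f)=\psi_\sigma(x)+\epsilon a$, with
$\epsilon\downarrow0$. It is incoherent because $a\cdot(f-x)>0$. By
Proposition~\ref{basic}(c), $D=o(\epsilon)$ under $\sigma$, and hence under
$r$. Proposition~\ref{local}(b) for $\sigma$, with $\xi=\psi_\sigma(x)$, gives
$\psi_\sigma(g)-\psi_\sigma(x)=o(\epsilon)$. Since $\lambda_r\le\lambda_\sigma$,
also $\psi_r(g)-\psi_r(x)=o(\epsilon)$. Proposition~\ref{local}(b) for $r$ now
shows that the distance from $L$ of
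\[
w=(\psi_r(f)-\psi_r(x))/\epsilon
\]
tends to zero. The vectors $w$ are bounded and supported in $\supp a$, so each
limit point is a multiple of $a$. As $w_i/a_i\to\rho(x_i)$ and
$w_j/a_j\to\rho(x_j)$, we get \eqref{circ}.

If some circuit has at least three indices in its support, no two of them are
tied, and $(\dagger)$ shows that $\rho$ is constant.

Otherwise $K'$ has nonempty interior. It has a wide facet $F$, for if not, the
ties and the facets of $K'$ would show that $\cE$ is pairwise. Let the outer
unit normal $a$ of $F$ have $a_1,a_2,a_3\ne0$. For $i=1,2$, let
$\rho_i:T_i\to[0,1]$ be the derivative of the weight of the merged rule for $r$
at event $i$ with respect to the corresponding weight for $\sigma$. Take
$x\in\ri F$ with $x_1\in T_1$ and $x_2\in T_2$. Let $f\to x$ through incoherent
forecasts that differ from $x$ only in the third coordinate. By
Proposition~\ref{local}(a),
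\[
\frac{\Delta^r_i}{\Delta^\sigma_i}
=\frac{|\Delta^r|}{|\Delta^\sigma|}\,(1+o(1))\qquad(i=1,2),
\]
where $|\Delta^r|\le|\Delta^\sigma|$. The left side tends to $\rho_i(x_i)$,
because $f_i=x_i$ and $g_i\to x_i$. So $\rho_1(x_1)=\rho_2(x_2)$, and by
$(\dagger)$ there is a constant $c$ with
\begin{equation}\label{merged}
m\lambda_r+m'\lambda_{\bar r}=c\,(m\lambda_\sigma+m'\lambda_{\bar\sigma}).
\end{equation}
If $m'=0$ we are done. If $m'>0$, then $\cE$ contains a complementary pair, and
\eqref{circ} gives $\rho(t)=\rho(1-t)$ whenever $t,1-t\in T$. Now
$\lambda_{\bar r}=\rho(1-t)\lambda_{\bar\sigma}$, and $1-t\in T$ for
$\lambda_{\bar\sigma}$-almost all $t$. On $T$, therefore, the left side of
\eqref{merged} is $\rho\,(m\lambda_\sigma+m'\lambda_{\bar\sigma})$. Hence
$\rho=c$ holds $\lambda_\sigma$-a.e.

\medskip
\noindent\textbf{Step 4. For any $\cE$, a rule $s\in\cS$ that is continuous on
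$(0,1)$ is regular for $\cE$.}

Suppose that $s(b,b)<s^\circ(b,b)$, and that $V$ omits a vector with $i$th
coordinate $b$. Let $Q=\{x\in[0,1]^n:x_i=b\}$. Then $K\cap Q$ is a nonempty,
closed, proper subset of $Q$. So some $x\in K\cap Q$ is a limit of incoherent
$f\in Q$ whose other coordinates lie in $(0,1)$. Along this sequence,
\[
\Pen_s(x,f)\to s(b,b)+\sum_{j\ne i}s^\circ(x_j,x_j)<\Pen_{s^\circ}(x,x).
\]
On the other hand, $g$ has a finite penalty in every state. By
Proposition~\ref{basic}(d), a coordinate of $g$ can equal $b'\in\{0,1\}$ only
if $s(b',\cdot)$ is continuous at $b'$. With \eqref{ends}, this gives
$\Pen_s(x,g)\ge\Pen_{s^\circ}(x,g)\ge\Pen_{s^\circ}(x,x)$. For $f$ near $x$,
this contradicts domination.

\medskip
Steps 2--4 prove (c) when $\cE$ is not exceptional. Finally, let $\cE$ be
exceptional and all the rules symmetric. Since $V\ne\{0,1\}^n$, some facet of
$K$ lies in a hyperplane $x_i+x_j=1$. Replacing $E_j$ by its complement
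preserves unanimity, and gives a pairwise list that is not exceptional. By
Step 2 the rules are continuous on $(0,1)$ and compatible. Their weights are
invariant under $t\mapsto1-t$, so they are symmetrically compatible. Step 4,
applied to the original list, gives regularity. \hfill\qed

\section{Proofs of Propositions \ref{basic}--\ref{local}}

\begin{proof}[Proof of Proposition \ref{basic}]
Propriety makes every $s(p,p)$ finite, which gives the first claim of (a). Let
$x<y$, and suppose the four scores at $x$ and $y$ are finite. The affine
function $p\mapsto s(p,y)-s(p,x)$ is positive at $x$ and negative at $y$. So it
is strictly decreasing and vanishes at some $\tau\in(x,y)$. For $0<x<y<1$ its
slope is $-(\psi(y)-\psi(x))$. This proves the identity in (b), and the
integral formula follows by taking Riemann--Stieltjes sums. It also proves
$s(p,x)<s(p,y)$ for $p\le x$. If $p\le x$ and one of the four scores is
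infinite, then either $p=x=0$, and the inequality is propriety, or $x>0$ and
$s(p,y)=\infty$. The case $p\ge y$ is symmetric, so (a) holds.

For (c), apply (b) with $p=x$ on each side of a point $x'$ between $x$ and $y$,
and let $x'\to x$. For (d), take $b=0$. Propriety gives
$p\,s(1,0)+(1-p)s(0,0)>(1-p)s(0,p)$ for $p>0$. If $s(1,0)<\infty$, letting
$p\downarrow0$ yields $s(0,0)\ge s(0,0+)$, which by (a) is continuity at $0$.
The case $b=1$ is symmetric.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pool}]
For (a) and (b), define the measures $\alpha_l^s=t\,\lambda_{s_l}$ and
$\beta_l^s=(1-t)\lambda_{s_l}$. By Proposition~\ref{basic}(b), a point
$z\in(x,y)$ pools $(x,y)$ exactly when
\begin{equation}\label{ab}
\alpha_1^s(x,z)<\alpha_2^s(z,y)\quad\text{and}\quad
\beta_2^s(z,y)<\beta_1^s(x,z)\qquad(s\in\cS).
\end{equation}
For rules continuous on $[0,1]$ this includes $x=0$ and $y=1$. The left sides
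are always finite.

(a) By symmetry in $l$ we may take $x<y$. The first inequality of \eqref{ab}
holds exactly on a nonempty interval $(x,z_s^+)$, with equality at $z_s^+$ if
$z_s^+<y$. The second holds exactly on a nonempty interval $(z_s^-,y)$. As
$\cS$ is finite, it is enough to show that $z_r^-<z_s^+$ for all $r,s$. This is
clear if $z_s^+=y$. Otherwise put $z=z_s^+$. By (C),
$\beta_l^r=q\,\alpha_l^s$, where $q(t)=(1-t)\rho(t)/t$ is strictly decreasing.
Therefore
\[
\beta_2^r(z,y)<q(z)\,\alpha_2^s(z,y)=q(z)\,\alpha_1^s(x,z)<\beta_1^r(x,z),
\]
which says that $z>z_r^-$.

(b) Fix $r,s$. By Proposition~\ref{basic}(a), a point that pools two numbers
lies strictly between them. Let $\{l,l'\}=\{1,2\}$ and $0<x<w<y<1$. Then
\begin{equation}\label{chain}
\alpha^s_l(x,w)=\alpha^s_{l'}(w,y)\quad\Longrightarrow\quad
\beta^r_l(x,w)>\beta^r_{l'}(w,y).
\end{equation}
Indeed, for $l=1$ let $z$ pool $(x,y)$. The first inequality of \eqref{ab} for
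$s$ gives $z<w$, and the second for $r$ then gives the conclusion. For $l=2$
use a point that pools $(y,x)$.

Let $\rho_l:T_l\to[0,\infty]$ be the derivative of $\lambda_{r_l}$ with respect
to $\lambda_{s_l}$. Take any $l,l'\in\{1,2\}$, equal or not, and $x<y$ with
$x\in T_l$ and $y\in T_{l'}$. Cut $(x,y)$ into $N$ consecutive intervals that
all have the same mass $\epsilon_N$ when measured alternately by $\alpha^s_1$
and $\alpha^s_2$, starting with $\alpha^s_l$. Such a division exists by the
intermediate value theorem, since the endpoint reached by laying off $N$
intervals of mass $\epsilon$ from $x$ increases continuously with $\epsilon$.
Choose the parity of $N$ so that the last interval is measured by
$\alpha^s_{l'}$. By \eqref{chain}, the $\beta^r_l$-mass of the first interval
exceeds the $\beta^r_{l'}$-mass of the last. Since
$N\epsilon_N\le(\alpha_1^s+\alpha_2^s)(x,y)$, these two intervals shrink to $x$
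and $y$ as $N\to\infty$. Dividing by $\epsilon_N$ and passing to the limit,
\[
\frac{1-x}x\,\rho_l(x)\ge\frac{1-y}y\,\rho_{l'}(y).
\]
Each $\rho_l$ is finite on a dense set and positive on a dense set. So this
inequality shows that $0<\rho_l<\infty$ on $T_l$, and hence
$\lambda_{r_l}=\rho_l\lambda_{s_l}$. Exchanging $r$ and $s$ gives the same
inequality for the reciprocals of $\rho_l$ and $\rho_{l'}$. Together,
\[
|\ln\rho_{l'}(y)-\ln\rho_l(x)|\le\ln\frac y{1-y}-\ln\frac x{1-x}.
\]
As $T_1$ and $T_2$ are dense, $\rho_1$ and $\rho_2$ extend to the same
continuous positive function $\rho$, and $(1-t)\rho(t)/t$ is nonincreasing. If
it were constant on an interval, \eqref{chain} would fail there. So it is
strictly decreasing. Exchanging $r$ and $s$ once more gives \eqref{lip}.

(c) We may take $z_1\le z_2$. If $z_1\le x$, then \eqref{twoz} with $b=1$ gives
$z_2>y$. If $z_2\ge y$, then \eqref{twoz} with $b=0$ gives $z_1<x$. In either
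case Proposition~\ref{basic}(a) yields $s(x,z_1)+s(x,z_2)\ge s(x,x)+s(x,y)$,
contrary to an average of the two inequalities \eqref{twoz}. Hence
$x<z_1\le z_2<y$. From \eqref{twoz} and monotonicity we now get
\[
s(0,x+)-s(0,x)\le s(0,y)-s(0,x+),\qquad
s(1,y-)-s(1,y)\le s(1,x)-s(1,y-).
\]
Letting $y\downarrow x$ in the first and $x\uparrow y$ in the second shows that
$s(0,\cdot)$ is right continuous and $s(1,\cdot)$ is left continuous on
$(0,1)$. By Proposition~\ref{basic}(b), $\psi_s$ is continuous, and so is $s$.

Fix $r,s$. The functions $A=s(0,\cdot)$ and $B=-r(1,\cdot)$ are continuous and
strictly increasing on $(0,1)$. Suppose $\Gamma=B\circ A^{-1}$ is not strictly
concave. Then it is either not concave, or affine on some interval. In both
cases there are $x<y$ and an increasing affine function $\ell$ such that
$B\le\ell\circ A$ on $[x,y]$, with equality at $x$ and $y$. But \eqref{twoz}
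gives
\[
B(x)+B(y)<B(z_1)+B(z_2)\le\ell(A(z_1))+\ell(A(z_2))<\ell(A(x))+\ell(A(y)),
\]
a contradiction. So $\Gamma$ is strictly concave. Composing its right
derivative with $A$, we obtain a positive, right continuous, strictly
decreasing $q$ with $(1-t)\lambda_r=q\,t\lambda_s$. Exchanging $r$ and $s$
gives such a function $\tilde q$ with $(1-t)\lambda_s=\tilde q\,t\lambda_r$.
Then $q\tilde q=((1-t)/t)^2$ on a dense set, and hence everywhere by right
continuity. The function $\rho=tq/(1-t)$ satisfies $\lambda_r=\rho\lambda_s$,
$(1-t)\rho/t=q$ and $(1-t)/(t\rho)=\tilde q$. This is compatibility.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
We have $\Pen(x,x)\le\Pen(x,g)\le\Pen(x,f)$, and $D\to0$ by
Proposition~\ref{basic}(c). So $s_j(x_j,g_j)\to s_j(x_j,x_j)$ for each $j$, and
$g\to x$ by Proposition~\ref{basic}(a). Eventually $f$ and $g$ are distinct
points of $(0,1)^n$, so $\Delta$ is defined and nonzero. The function
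$G(y)=\Pen(y,f)-\Pen(y,g)$ is affine with gradient $-\Delta$, and it is
positive on $K$. Propriety gives $G(f)\le0$ and $G(x)\le D$.

(a) For $y\in K$ we have $(f-y)\cdot\Delta=G(y)-G(f)>0$. So every limit point
$u$ of $\Delta/|\Delta|$ satisfies $(x-y)\cdot u\ge0$ for all $y\in K$. The
only such unit vector is $a$.

(b) There is $c>0$ such that $x\pm h\in K$ for all $h\perp L$ with $|h|\le c$.
For these $h$, positivity of $G$ gives $|h\cdot\Delta|\le G(x)\le D$. Hence
$\dist(\Delta,L)\le D/c$. Vectors orthogonal to $L$ have finitely many sign
patterns in $\{-,0,+\}^n$. Fix one such $h$ for each pattern. If $g$ is
coherent, then $g-x\perp L$, and we take the $h$ with the pattern of $g-x$.
Since $\psi(f)-\xi\in L$,
\[
\sum_jh_j(\psi_j(g_j)-\xi_j)=-h\cdot\Delta\le D.
\]
Every term of the sum is nonnegative, by monotonicity of $\psi_j$. So
$|\psi_j(g_j)-\xi_j|\le D/|h_j|$ whenever $g_j\ne x_j$.
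\end{proof}

\section{Generalizations}

\subsection{Infinite sets of rules}

Theorem~\ref{main}(c) holds for infinite $\cS$, since it can be applied to two
rules at a time. There is also a positive result for a natural infinite set.
Let $\cE$ be implicational and let $f\in(0,1)^n$ be incoherent. Then one
coherent forecast strongly dominates $f$ under \emph{every} proper rule for
which $s(0,\cdot)$ and $s(1,\cdot)$ are strictly convex on $(0,1)$.

The argument is the pooling of violators familiar from isotonic regression
\citep{Barlow}. Replacing two estimates that violate \eqref{incl} by their
mean strictly lowers all the penalties, by convexity and monotonicity. It also
lowers the Euclidean norm. Let $h$ come from $f$ by one such step. The points
of $[\min_if_i,\max_if_i]^n$ that weakly dominate $h$ under all these rules
form a nonempty compact set, and a point of least norm in it must be coherent.

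\subsection{Exceptional lists}\label{exception}

The proviso in Theorem~\ref{main}(c) is needed even for one rule. Take two
disjoint events with $V=\{(0,0),(1,0),(0,1)\}$, and let
\[
s(0,x)=x^2+\mathbf 1[x>1/2],\qquad s(1,x)=(1-x)^2+\mathbf 1[x\le1/2].
\]
This rule is proper. It jumps at $1/2$, and it fails to be symmetric only
there. Nevertheless $\{s\}$ is unanimous.

To see this, let $e=f_1+f_2-1>0$ and, say, $f_1\ge f_2$. Subtracting
$c\in(0,e)$ from both estimates lowers the quadratic part of the penalty by at
least $2c(e-c)$ in each state. If $f_2\le1/2$, take $c=e/2$. The result is
coherent, and the indicator terms do not change. If $f_2>1/2$, take
$c=f_1-1/2$. Both new estimates lie in $[0,1/2]$, so the result is coherent.
The sum of the indicator terms stays at $1$ in the states $(1,0)$ and $(0,1)$,
and falls from $2$ to $0$ in the state $(0,0)$.

\subsection{Open question}

When $\cE$ is exceptional and some rule is asymmetric, $(*)$ is sufficient for
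unanimity but, as the example shows, not always necessary. We do not know an
explicit necessary and sufficient condition in that case, even for two disjoint
events.

\end{document}
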